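# The Price of One Fair Representation for All Losses: Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness-performance Pareto front can be defined for every concave loss, but the representation that attains it depends on the loss. We determine how close a single representation can come to all of these fronts at once, measuring performance by the gain over the best constant decision.

With a binary label and a total variation budget $\gamma>0$, one representation retains a fraction $\max(\gamma,1/2)$ of the optimal gain for every loss, and this is best possible. With $K\ge3$ labels the best fraction is exactly $\gamma$, which random erasure already achieves. At perfect fairness, no constant factor is possible.

We show that a power law holds instead. At every fairness level, one representation gains $\Omega(g^{K/2})$ on every bounded loss whose optimal gain is $g$, and the exponent $K/2$ is optimal. For a fixed number of groups the optimal exponent is smaller. With two groups it is $4/3$ for three labels and $(K+2)/4$ for every even $K$. For the remaining odd $K$ we determine it to within $1/4$.

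## 1 Introduction

A fair representation is meant to be released once and then used by parties whose objectives are not known in advance (Zemel et al., 2013). Even users who predict the same label may have different actions available and different costs of error.

Kozdoba, Perets and Mannor (2025) give a method for computing the fairness-performance Pareto front of representations under a total variation constraint. Unlike earlier work on fair classification, it applies to an arbitrary concave loss $h$. Their optimisation problem, MIFPO, takes $h$ as an input and returns a representation tailored to it. The natural strengthening is to exchange the quantifiers and ask for one representation that is near the front for every $h$. This paper determines how far that strengthening can go.

Let $G_h(Z)$ be the reduction in expected loss from observing the representation $Z$, and let $G_h^*(\gamma)$ be its maximum over $\gamma$-fair representations. We first consider guarantees of the form $G_h(Z)\ge c\,G_h^*(\gamma)$, and find the best constant $c$ exactly. With three or more labels it vanishes as $\gamma\to0$.

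This might suggest that a strictly fair representation must be useless for some loss that a tailored one would serve well. We show that this is not so. For losses with values in $[0,1]$, there is always a single $\gamma$-fair $Z$ with

$$G_h(Z)\ \ge\ c\,G_h^*(\gamma)^{\theta}\qquad\text{for all }h,$$

where $c$ and $\theta$ do not depend on $\gamma$ or on the feature space. The optimal exponents for $K$ labels and $m$ groups begin as follows.

| | $K=3$ | $K=4$ | $K=5$ | $K=6$ | $K=7$ | $K=8$ |
|---|---|---|---|---|---|---|
| $m=2$ | $4/3$ | $3/2$ | in $[5/3,7/4]$ | $2$ | in $[2,9/4]$ | $5/2$ |
| fixed $m>K-2$ | $4/3$ | $5/3$ | $2$ | $5/2$ | $3$ | $7/2$ |
| $m$ unrestricted | $3/2$ | $2$ | $5/2$ | $3$ | $7/2$ | $4$ |

Our contributions are **(a)** the exact constant factor for all $K$, $m$ and $\gamma$; **(b)** the power law with exponent $K/2$, tight up to a constant depending on $K$; and **(c)** bounds on the exponent for fixed $m$, which coincide when $m$ divides $K-2$ or exceeds it.

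Section 2 reviews earlier work. Section 3 states the results, Section 4 presents the geometric statements behind them, and Section 5 discusses what remains open. The proofs are in the Supplementary Material.

## 2 Literature and Prior Work

We use the model of Kozdoba et al. (2025), with the fairness constraint imposed on every pair of groups. Their approximation results concern one loss at a time. So do the optimal transport reductions for relaxed fair regression, such as that of Generali Lince et al. (2026).

The closest results are in the economics of information, where a perfectly fair representation is called a privacy-preserving signal. He, Sandomirskiy and Tamuz (2021) show that for a binary state known to the encoder, one such signal is optimal for all decision problems. They also give a three-state example with no such signal. Strack and Yang (2024) characterise privacy-preserving signals through conditional quantiles, and their results cover the case $K=2$, $\gamma=0$ of our question. Xu and Zhao (2025) study undominated signals under relaxed constraints, and Ercan (2026, Section 29) studies when an exactly optimal universal signal exists. These works concern exact dominance. We ask what can be guaranteed when it fails, and we know of no earlier bounds on the resulting exponents.

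Kim and Obara (2024) characterise when one given experiment retains a fixed fraction of another's value in every decision problem. Theorem 3.1 uses this criterion, but compares one representation with all fair ones. The impossibility results of Lechner et al. (2021) concern the loss of fairness when the distribution or the labelling changes. Both are fixed here. Omnipredictors for constrained problems (Hu et al., 2023) also serve many losses, but enforce fairness by post-processing for each task, so the shared predictor need not be fair.

Several ideas in the proofs are borrowed. The packing exponent $(d-1)/2$, and the device of adding a point to its normal, come from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Touching a convex function by a paraboloid is the Alexandrov–Bakelman–Pucci technique. Our sampling argument is in the style of Clarkson and Shor (1989). The examples adapt the familiar construction of Minkowski sums with many vertices; see Fukuda and Weibel (2007).

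## 3 One Representation for All Losses

### 3.1 Problem Setting

The features $X$, the group $A\in[m]$ and the label $Y$ take finitely many values. There are $m\ge2$ groups and $K\ge2$ labels. No constant below depends on the number of feature values. Write

$$\alpha_a=\mathbb P(A=a)>0,\qquad \beta_a(x)=\mathbb P(X=x\mid A=a),\qquad \rho_{x,a}=\mathbb P(Y=\cdot\mid X=x,A=a).$$

A *representation* is a countably valued random variable $Z$ that is independent of $Y$ given $(X,A)$. It is *$\gamma$-fair* if the laws of $Z$ in any two groups are within total variation distance $\gamma$.

Let $\bar p$ be the law of $Y$, and let $p_Z=\mathbb P(Y=\cdot\mid Z)$. For a continuous concave function $h$ on the probability simplex, define

$$G_h(Z)=h(\bar p)-\mathbb E\,h(p_Z),\qquad G_h^*(\gamma)=\sup_{Z\ \gamma\text{-fair}}G_h(Z).$$

The Pareto front of $h$ is the curve $\gamma\mapsto h(\bar p)-G_h^*(\gamma)$.

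The class $\mathcal H$ of *bounded losses* consists of the functions $h(p)=\min_{\ell\in L}\langle\ell,p\rangle$, where $L\subseteq[0,1]^K$ is nonempty and compact. Each $\ell\in L$ lists the costs of one action. The class includes classification error, cost-sensitive classification with abstention, and the normalised Brier score.

### 3.2 Constant Factors

Let $c^*(K,m,\gamma)$ be the largest $c$ with the following property: every distribution with $K$ labels and $m$ groups has a $\gamma$-fair $Z$ such that $G_h(Z)\ge c\,G_h^*(\gamma)$ for all continuous concave $h$.

**Theorem 3.1.** *For every $m\ge2$ and $\gamma\in(0,1]$,*

$$c^*(2,m,\gamma)=\max(\gamma,1/2),\qquad c^*(K,m,\gamma)=\gamma\quad\text{for }K\ge3.$$

The factor $\gamma$ is obtained by revealing $(X,A)$ with probability $\gamma$ and a blank symbol otherwise. With three labels, therefore, no representation improves on random erasure in the worst case. At $\gamma=0$ the constant is $1$ for $K=2$, which is the known case. It is $0$ for $K\ge3$, by Theorem 3.3 below.

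### 3.3 The Exponent Theorems

**Theorem 3.2.** *For every $K\ge3$ there are constants $c_K,C_K>0$ such that the following hold.*

*(i) For every distribution with $K$ labels and any number of groups, and every $\gamma\in[0,1]$, there is a $\gamma$-fair $Z$ with*

$$G_h(Z)\ge c_K\,G_h^*(\gamma)^{K/2}\qquad\text{for all }h\in\mathcal H.$$

*(ii) For arbitrarily small $g>0$, there is a distribution on which every $0$-fair $Z$ admits a two-action loss $h\in\mathcal H$ with $G_h^*(0)\ge g$ and $G_h(Z)\le C_K\,g^{K/2}$.*

The examples in (ii) use a growing number of groups. For fixed $m$, let $\theta(K,m)$ be the infimum of the exponents that can replace $K/2$ in (i), when the constant may depend on $K$, $m$ and the exponent.

**Theorem 3.3.** *Let $K\ge3$, $m\ge2$ and $\kappa=(K-2)(1-1/m)$. Then*

$$\theta(K,m)\ \ge\ 1+\max\left\{\frac{\lfloor\kappa\rfloor}{2},\ \frac{\lceil\kappa\rceil}{3}\right\},$$

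*with equality if $m$ divides $K-2$ or $m>K-2$. Moreover, $\theta(K,m)\le1+\kappa/2$ for all $K\ge4$.*

For the binary sensitive attribute of MIFPO, this gives $\theta(3,2)=4/3$, and $\theta(K,2)=(K+2)/4$ for even $K$. In every case the exponent is determined to within less than $1/2$. The lower bounds use only $\gamma=0$ and groups of equal size.

## 4 The Geometric Problem

Put $d=K-1$ and $k=K-2$. Identify the affine hull of the simplex isometrically with $\mathbb R^d$, with the uniform distribution at the origin. The simplex then lies in the unit ball and contains the ball of radius $1/K$.

Given $h\in\mathcal H$, let $\ell_0$ be an optimal action at $\bar p$, and set $f(p)=K^{-1/2}\max_{\ell\in L}\langle\ell_0-\ell,p\rangle$. This function is convex, nonnegative and 1-Lipschitz on $\mathbb R^d$, and at most $1$ on the simplex. Since $\mathbb E\,p_Z=\bar p$,

$$G_h(Z)=\sqrt K\ \mathbb E f(p_Z).\tag{1}$$

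Conversely, let $f=\max(0,\psi_1,\dots,\psi_J)$, where the $\psi_j$ are affine, $|\psi_j|\le C$ on the simplex, and $f(\bar p)=0$. Then $h=\frac12-\frac{f}{2C}$ is a bounded loss with $J+1$ actions, and

$$G_h(Z)=\mathbb E f(p_Z)/(2C).\tag{2}$$

### 4.1 Tuples and Couplings

Consider symbols $z=(S,(x_a)_{a\in S})$ with $\emptyset\ne S\subseteq[m]$. Take weights $\pi(z)\ge0$ satisfying $\sum_{z:\,a\in S,\,x_a=x}\pi(z)=\beta_a(x)$ for all $a$ and $x$. They define a *tuple representation* by

$$\mathbb P(Z=z,X=x\mid A=a)=\pi(z)\,\mathbf 1\{a\in S,\ x_a=x\}.$$

Writing $\alpha_S=\sum_{a\in S}\alpha_a$, we have

$$\mathbb P(Z=z)=\alpha_S\,\pi(z),\qquad p_z=\sum_{a\in S}\frac{\alpha_a}{\alpha_S}\,\rho_{x_a,a}.\tag{3}$$

The distance between groups $a$ and $b$ is $\pi\{a\in S,\ b\notin S\}$. We use the following elementary variant of the Invertibility Theorem of Kozdoba et al.

**Lemma 4.1.** *For every representation there is a tuple representation with the same distances between groups and at least the same gain for every $h$.*

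The $\gamma$-fair tuple representations form a polytope. For $\gamma=0$ it is the set of couplings of $\beta_1,\dots,\beta_m$, and by (3) the possible posteriors form a Minkowski sum of $m$ finite sets.

### 4.2 Deep Points

A halfspace through a point of the support of a measure may have almost no mass. The next lemma finds a point of the support at which any enlargement of the halfspace repairs this, at all scales simultaneously.

**Lemma 4.2.** *Every finitely supported probability measure $\sigma$ on the unit ball of $\mathbb R^d$ has an atom $p$ such that*

$$\sigma\{q:\langle w,q-p\rangle\ge-t\}\ \ge\ b_d\,t^{(d-1)/2}$$

*for all unit vectors $w$ and all $t\in(0,1]$. Here $b_d>0$ depends only on $d$.*

Together with the minimax theorem, this gives the following.

**Proposition 4.3.** *Let $d\ge2$, let $V$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\mathcal S$ be a nonempty compact convex set of probability measures on $V$. There is $\sigma^*\in\mathcal S$ such that*

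$$\int f\,d\sigma^*\ \ge\ c_d\Big(\max_{\sigma\in\mathcal S}\int f\,d\sigma\Big)^{(d+1)/2}$$

*for every convex 1-Lipschitz $f$ with $0\le f\le1$ on $V$.*

Theorem 3.2(i) follows from (1) and Lemma 4.1, by taking $\mathcal S$ to be the set of laws of $p_Z$ over $\gamma$-fair tuple representations.

### 4.3 Exposed Tuples

The smaller exponents for fixed $m$ come from the Minkowski sum structure. Let $V_1,\dots,V_m$ be finite subsets of the unit ball of $\mathbb R^d$, with $d\ge2$. A tuple $u\in\prod_aV_a$ is *$\eta$-exposed* if some unit vector $w$ satisfies $\langle w,u_a-v\rangle\ge\eta$ for every $a$ and every $v\in V_a\setminus\{u_a\}$.

**Lemma 4.4.** *For $\eta\in(0,1]$, the number of $\eta$-exposed tuples is at most*

$$C_{d,m}\min\Big\{\eta^{-k/2},\ \ \eta^{-(k-1)/2}\sum_a|V_a|\Big\}.$$

Now let $\mu_1,\dots,\mu_m$ be finitely supported measures of mass at most $1$ on the unit ball. A *partial coupling* is a measure on tuples whose $a$-th marginal is at most $\mu_a$ for each $a$. Write $\Sigma u=\sum_au_a$. For $\varepsilon,M\in(0,1]$, let $\mathcal F(\varepsilon,M)$ be the set of convex 1-Lipschitz functions $f$ for which some partial coupling of mass $M$ is supported on $\{u:f(\Sigma u)\ge\varepsilon\}$.

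**Proposition 4.5.** *There is a partial coupling $\pi$ such that, for all $f\in\mathcal F(\varepsilon,M)$,*

$$\pi\{u:f(\Sigma u)\ge\varepsilon/2\}\ \ge\ \frac{M\max(B_1,B_2,B_3)}{C\log^C(e/(\varepsilon M))},$$

*where $C$ depends only on $d$ and $m$, and*

$$B_1=M\varepsilon^{(k-1)/2},\qquad B_2=\varepsilon^{k/2},\qquad B_3=(M\varepsilon^{k/2})^{1-1/m}.$$

The proof draws a random sample from each $\mu_a$. A typical $f$ is large on many exposed tuples of the sample, while Lemma 4.4 limits the total number of exposed tuples. Many functions must therefore be large on the same tuples, and duality turns this overlap into one coupling that serves them all.

## 5 Conclusions, Limitations, and Future Work

The Pareto fronts of different losses are each attainable, but they are not jointly attainable. For binary labels the joint guarantee loses a factor of at most two. For more labels and strict fairness it loses a power, with an exponent linear in $K$. This matters when the fronts are used to benchmark a general-purpose representation, since part of the observed gap may be unavoidable.

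The power laws are existence results for bounded losses, and we have not optimised their constants. Their exponents are optimal among guarantees that hold uniformly in $\gamma$. For fixed $\gamma>0$ and very small gains, Theorem 3.1 gives the stronger bound.

We have not determined $\theta(K,m)$ when $m<K-2$ and $m$ does not divide $K-2$. We conjecture that the lower bound in Theorem 3.3 is exact. The first open case is $5/3\le\theta(5,2)\le7/4$.

# Supplementary Material

A *mixture* of representations draws an index independently of the data, and outputs the index together with the corresponding representation. Its gains, and its distance between any two groups, are the weighted averages of those of its components.

## A Proof of Lemma 4.1

Fix a value $z$ of the given representation, and put $c_a=\mathbb P(Z=z\mid A=a)$. For nonempty $S$, let $\lambda_S$ be the length of $\{t>0:\{a:c_a\ge t\}=S\}$. Then

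$$\sum_{S\ni a}\lambda_S=c_a,\qquad\sum_{S\ni a,\ S\not\ni b}\lambda_S=(c_a-c_b)_+.$$

Define

$$\pi_z\big(S,(x_a)_{a\in S}\big)=\lambda_S\prod_{a\in S}\mathbb P(X=x_a\mid Z=z,A=a),\qquad\pi=\sum_z\pi_z.$$

The first identity shows that $\pi$ has the required marginals. The second shows that the distances between groups are unchanged.

By (3) and the first identity, summing over tuple symbols $z'$ gives

$$\sum_{z'}\alpha_S\,\pi_z(z')=\mathbb P(Z=z),\qquad\sum_{z'}\alpha_S\,\pi_z(z')\,p_{z'}=\mathbb P(Z=z)\,p_z.$$

Apply Jensen's inequality for each $z$ and sum over $z$. ∎

## B Proof of Theorem 3.1

**Achievability.** Random erasure is $\gamma$-fair and has gain $\gamma\,G_h((X,A))$. By Jensen's inequality this is at least $\gamma\,G_h^*(\gamma)$. It remains to obtain the factor $1/2$ when $K=2$ and $\gamma\le1/2$.

Identify a posterior with the probability of $Y=1$. Within group $a$, order the features by decreasing $\rho_{x,a}$, and assign them consecutive subintervals of $[0,1]$ of lengths $\beta_a(x)$. Draw $U$ uniformly from the interval of $X$. Then $U$ is uniform and independent of $A$, and $\rho_{X,A}=r_A(U)$ for nonincreasing step functions $r_a$.

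Let $Z_0$ report the cell containing $U$ in the common refinement of these partitions. This is the usual quantile representation. It is $0$-fair, with posterior $r(U)=\sum_a\alpha_ar_a(U)$. Let $Z_1$ reveal $(X,A)$ if $U\notin(\gamma,1-\gamma)$, and a blank otherwise. It is $2\gamma$-fair, so the equal mixture $Z$ of $Z_0$ and $Z_1$ is $\gamma$-fair.

Consider a hinge $f(p)=(p-t)_+$ and any $\gamma$-fair $Z'$. Put $q_a=\mathbb P(p_{Z'}>t\mid A=a)$ and $q=\min_aq_a$, so that $q\le q_a\le q+\gamma$. Since each $r_a$ is nonincreasing,

$$\begin{aligned}
\mathbb Ef(p_{Z'})&=\mathbb E\big[(\rho_{X,A}-t)\mathbf 1\{p_{Z'}>t\}\big]\le\sum_a\alpha_a\int_0^{q_a}(r_a-t)\\
&\le\int_0^q(r-t)+\sum_a\alpha_a\int_0^\gamma(r_a-t)_+\\
&\le\mathbb Ef(p_{Z_0})+\mathbb Ef(p_{Z_1})=2\,\mathbb Ef(p_Z).
\end{aligned}$$

The hinges $(t-p)_+$ are handled symmetrically.

If $h$ is concave and piecewise linear, then a supporting line at $\bar p$ minus $h$ is a nonnegative combination of hinges that vanish at $\bar p$. Hence $G_h(Z')\le2G_h(Z)$. Uniform approximation extends this to all continuous concave $h$.

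**Optimality.** Use the coordinates of Section 4. Take $n=2$ if $K=2$, and an integer $n\ge\max(2,1/\gamma)$ if $K\ge3$. Let $v_1,\dots,v_n$ be equally spaced unit vectors in a plane, or the two unit vectors of the line when $K=2$.

Give the groups equal weights. In group $1$ the posterior is uniform on the points $v_i/K$. In every other group it is the origin. Thus $\bar p=0$. Put

$$s=\max\big(1/2,\cos(2\pi/n)\big),\qquad f_i(p)=(K\langle v_i,p\rangle-s)_+.$$

By (3), $f_i$ vanishes at every tuple symbol except the one with $S=\{1\}$ and posterior $v_i/K$, where it equals $1-s$. In a $\gamma$-fair tuple representation, these $n$ symbols have total weight at most $\gamma$. By Lemma 4.1, every $\gamma$-fair $Z$ therefore has an index $i$ with

$$\mathbb Ef_i(p_Z)\le\frac{1-s}{m}\cdot\frac\gamma n.$$

On the other hand, flag a mass $\min(\gamma,1/n)$ of the $i$-th feature in group $1$, and output a blank otherwise. This is $\gamma$-fair and achieves at least $\frac{1-s}{m}\min(\gamma,1/n)$. By (2), the ratio of the gains is at most $\max(1/n,\gamma)$. ∎

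## C The Lower Bounds in Theorems 3.2 and 3.3

All groups have weight $1/m$. We specify each group by a distribution on points $u_a\in\mathbb R^d=\mathbb R^k\times\mathbb R$ with $m|u_a|\le D$. The corresponding feature is given the posterior $mu_a/(DK)$.

By Lemma 4.1, it suffices to consider couplings of these distributions. The posterior of a tuple is $\Sigma u/(DK)$. We write test functions in terms of $\Sigma u$, and (2) converts them to bounded losses, with a constant depending only on $K$ and $D$.

Fix $n\ge4$. Let $T=\{1/n,2/n,\dots,1\}^k$ and $\eta=1/(2n^2)$. For $t\in T$, define

$$\psi_t(x,y)=\langle t,x\rangle+y-|t|^2/2+\eta.$$

### C.1 An unrestricted number of groups

There are $m=kn$ groups, indexed by $(l,j)\in[k]\times[n]$. Group $(l,j)$ is uniform on the two points $0$ and $(e_l/n,\,-(2j-1)\eta)$. We may take $D=2k$, independently of $n$.

On the second point, the linear part of $\psi_t$ equals $\eta(2nt_l-2j+1)$. This is at least $\eta$ if $j\le nt_l$, and at most $-\eta$ otherwise. Let $u^t$ be the tuple that selects the second point exactly when $j\le nt_l$. Then $\Sigma u^t=(t,-|t|^2/2)$, so $\psi_t(\Sigma u^t)=\eta$. Each deviation from $u^t$ lowers $\psi_t$ by at least $\eta$.

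Thus $f_t=(\psi_t)_+$ equals $\eta$ at $u^t$ and vanishes at every other tuple. It also vanishes at the prior, where $\psi_t\le\eta-m\eta/2\le0$.

The coupling with mass $1/2$ on $u^t$ and $1/2$ on the opposite tuple achieves $\mathbb Ef_t=\eta/2$. However, any fixed coupling gives mass at most $n^{-k}$ to one of the $n^k$ distinct tuples $u^t$. For that $t$, the optimal gain is $g\asymp n^{-2}$, while the achieved gain is $O(n^{-2-k})=O(g^{K/2})$. This proves Theorem 3.2(ii). ∎

### C.2 A fixed number of groups

Split the $k$ coordinates into $m$ blocks, possibly empty, of sizes $r_-=\lfloor k/m\rfloor$ and $r_+=\lceil k/m\rceil$. Both sizes occur, and

$$k-r_+=\lfloor\kappa\rfloor,\qquad k-r_-=\lceil\kappa\rceil.$$

Let $s^{(a)}$ denote $s\in T$ with the coordinates outside block $a$ set to zero. Group $a$ has the *regular* points $(s^{(a)},-|s^{(a)}|^2/2)$ for $s\in T$, and the *null* point $(0,-1)$. We may take $D=2km$. Let $u^s$ be the tuple of regular points determined by $s$.

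For any tuple, $\psi_t(\Sigma u)$ equals $\eta$ minus a sum of deficits, one per group. The deficit is $|t^{(a)}-s^{(a)}|^2/2$ at a regular point, and $1+|t^{(a)}|^2/2$ at the null point. Every nonzero deficit is at least $\eta$. Hence, for $I\subseteq T$, the function

$$f_I=\max\big(0,\ \max_{t\in I}\psi_t\big)$$

equals $\eta$ on $\{u^t:t\in I\}$ and vanishes at all other tuples.

In both examples below, a group with block size $r_+\ge1$ is uniform on its regular points. Its mean deficit is at least half the variance of one coordinate, which is $(n^2-1)/(24n^2)\ge\eta$. So $f_I$ vanishes at the prior.

Identify $T$ with $\mathbb Z_n^k$. For $r\in\{r_-,r_+\}$, embed $\mathbb Z_n^r$ in $T$ by writing the same word into every block, truncated or padded with zeros as needed. Let $I$ be a uniformly random translate of the image. Each $t\in T$ belongs to $I$ with probability $n^{r-k}$.

**First example: $r=r_+$.** Every group is uniform on its regular points. The uniform distribution on $I$ projects to the uniform distribution on each block, so it defines a coupling with $\mathbb Ef_I=\eta$.

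A fixed coupling achieves $\eta\,n^{-\lfloor\kappa\rfloor}$ on average over $I$, and so at most this for some $I$. The optimal gain is $g\asymp n^{-2}$, and the achieved gain is $O(g^{1+\lfloor\kappa\rfloor/2})$.

**Second example: $r=r_-<r_+$.** Every regular point has probability $n^{-r_+}$, and the null point takes the remainder. The projection of $I$ to each block is injective. So placing mass $n^{-r_+}$ on each $u^t$, $t\in I$, gives a partial coupling of mass $1/n$. Completing it to a coupling achieves $\mathbb Ef_I\ge\eta/n$.

Any coupling gives total mass at most $1/n$ to the tuples $u^t$, because a group with block size $r_-$ is regular with probability $1/n$. It therefore achieves at most $(\eta/n)\,n^{-\lceil\kappa\rceil}$ for some $I$. The optimal gain is $g\asymp n^{-3}$, and the achieved gain is $O(g^{1+\lceil\kappa\rceil/3})$.

Letting $n\to\infty$ gives the lower bound of Theorem 3.3. If $r_-=r_+$, then $\kappa$ is an integer and the first example suffices. ∎

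## D Deep Points and the Exponent $K/2$

### D.1 Proof of Lemma 4.2

We use the existence theorem for semi-discrete optimal transport (Brenier, 1991; Aurenhammer et al., 1998). It provides numbers $a_p$, indexed by the atoms of $\sigma$, such that the gradient of

$$\Psi(y)=\max_p\big(\langle p,y\rangle+a_p\big)$$

maps the uniform distribution on the unit ball to $\sigma$.

Let $y_0$ maximise $\Psi(y)-2|y|^2$ over $\mathbb R^d$, and let $p$ attain the maximum defining $\Psi(y_0)$. The convex function $\Phi(\zeta)=\Psi(y_0+\zeta)-\Psi(y_0)-\langle p,\zeta\rangle$ satisfies

$$0\le\Phi(\zeta)\le\langle4y_0-p,\zeta\rangle+2|\zeta|^2\qquad\text{for all }\zeta.$$

This forces $p=4y_0$. Hence $|y_0|\le1/4$ and $0\le\Phi(\zeta)\le2|\zeta|^2$.

Fix $w$ and $t$, and consider the points

$$y=y_0+\zeta+sw,\qquad\zeta\perp w,\quad|\zeta|\le\sqrt t/4,\quad s\in[1/8,1/4].$$

They form a cylinder inside the unit ball, of relative volume $b_d\,t^{(d-1)/2}$. At every point of the cylinder where $\Psi$ is differentiable, convexity gives

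$$\langle w,\nabla\Psi(y)-p\rangle\ \ge\ \frac{\Phi(\zeta+sw)-\Phi(\zeta)}{s}\ \ge\ -16|\zeta|^2\ \ge\ -t.$$

So $\nabla\Psi$ maps almost all of the cylinder into the required halfspace. ∎

Call an atom *deep* if it satisfies the conclusion of the lemma with $b_d/2$ in place of $b_d$. **The deep atoms have total mass at least $1/2$.** Otherwise, apply the lemma to $\sigma$ conditioned on the remaining atoms. The atom it produces would be deep for $\sigma$, a contradiction.

We also use the following fact. If $f$ is convex and 1-Lipschitz, then for every $p$ there is a unit vector $w$ such that, for all $t\ge0$,

$$\langle w,q-p\rangle\ge-t\quad\Longrightarrow\quad f(q)\ge f(p)-t.\tag{4}$$

Take $w$ in the direction of a subgradient at $p$, or arbitrarily if that subgradient is zero.

### D.2 Proof of Proposition 4.3

Put $\theta=(d+1)/2\ge3/2$. Below, $c$ denotes positive constants depending only on $d$. For $M\in(0,1]$, define

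$$\varepsilon_M(f)=\max\{\varepsilon\ge0:\ \sigma\{f\ge\varepsilon\}\ge M\text{ for some }\sigma\in\mathcal S\}\le1.$$

**Step 1: one value of $M$.** We claim that some $\sigma_M\in\mathcal S$ satisfies

$$\int f\,d\sigma_M\ge cM\,\varepsilon_M(f)^\theta\qquad\text{for all admissible }f.\tag{5}$$

By compactness, it suffices to treat finitely many functions $f_j$, with $\varepsilon_j=\varepsilon_M(f_j)>0$. By the minimax theorem, it then suffices to find, for each probability vector $\lambda$, a measure $\sigma\in\mathcal S$ with

$$\sum_j\lambda_j\,\varepsilon_j^{-\theta}\int f_j\,d\sigma\ge cM.$$

Let $\sigma_j$ attain $\varepsilon_M(f_j)$, and let $\nu_j$ be $\sigma_j$ conditioned on $\{f_j\ge\varepsilon_j\}$. Put $\sigma=\sum_j\lambda_j\sigma_j$ and $\nu=\sum_j\lambda_j\nu_j$, so that $\sigma\ge M\nu$.

The deep atoms of $\nu$ have mass at least $1/2$. So the indices $j$ for which $\nu_j$ charges a deep atom $p$ have total $\lambda$-weight at least $1/2$. For such an index, $f_j(p)\ge\varepsilon_j$. Applying (4) with $t=\varepsilon_j/2$ gives

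$$\int f_j\,d\sigma\ \ge\ M\cdot\frac{\varepsilon_j}2\cdot\frac{b_d}2\Big(\frac{\varepsilon_j}2\Big)^{(d-1)/2}=cM\varepsilon_j^\theta.$$

The other indices contribute nonnegative terms, and (5) follows.

**Step 2: all values of $M$.** Let $\sigma^*\in\mathcal S$ be the average of the measures $\sigma_{2^{-i}}$, $i\ge1$, with weights proportional to $2^{-i/4}$.

Fix $f$, and let $g=\max_{\sigma\in\mathcal S}\int f\,d\sigma$. Under a maximising measure, the decreasing quantile function of $f$ is at most $\varepsilon_{2^{-i}}(f)$ on $(2^{-i},2^{-i+1}]$. Hence

$$g\le\sum_{i\ge1}2^{-i}\varepsilon_{2^{-i}}(f).$$

Since $\sum_i2^{-i/6}$ converges, some $i$ satisfies $\varepsilon_{2^{-i}}(f)\ge c\,2^{5i/6}g$. For this $i$, (5) gives

$$\int f\,d\sigma^*\ \ge\ c\,2^{-i/4}\,2^{-i}\,2^{5i\theta/6}g^\theta\ \ge\ c\,g^\theta,$$

because $5\theta/6\ge5/4$. ∎

## E Proof of Lemma 4.4

We use a packing bound. Suppose that pairs $(t,s)$ in a fixed bounded subset of $\mathbb R^j\times\mathbb R^j$ satisfy

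$$\langle t-t',s-s'\rangle\ge2\eta\tag{6}$$

for any two members of a family. Then the points $t+s$ are $\sqrt{8\eta}$-separated, since $|x+y|^2\ge4\langle x,y\rangle$. So the family has $O(\eta^{-j/2})$ members. For $j=0$ it has at most one.

**First bound.** Rescale each exposing vector so that $\|w\|_\infty=1$. This does not reduce its margin. At the cost of a factor $2d$, we may count only the tuples exposed by some $w=(t,1)$ with $t\in[-1,1]^k$. For $v\in V_a$, define the compact convex set

$$P_a(v)=\{t\in[-1,1]^k:\ \langle(t,1),v-v'\rangle\ge\eta\ \text{ for all }v'\in V_a\setminus\{v\}\}.$$

For each counted tuple $u$, the set $\bigcap_aP_a(u_a)$ is nonempty. Choose a point $t$ on its boundary in $\mathbb R^k$, and let $s$ consist of the first $k$ coordinates of $\Sigma u$. Thus $|s|\le m$.

For distinct counted tuples $u$ and $u'$,

$$\langle(t,1),\Sigma u-\Sigma u'\rangle\ge\eta,\qquad\langle(t',1),\Sigma u'-\Sigma u\rangle\ge\eta.$$

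Adding these gives (6), and the packing bound with $j=k$ applies.

**Second bound.** The point $t$ lies on the boundary of $P_a(u_a)$ for some $a$. Let $\xi$ be an outer normal to that set at $t$, with $\|\xi\|_\infty=1$. Choose a coordinate $l$ with $\xi_l=\pm1$. Classify the tuples by $(a,u_a,l,\xi_l)$. There are at most $2k\sum_a|V_a|$ classes.

Replace $s$ by

$$\tilde s=s+(m-\xi_ls_l)\,\xi.$$

The coefficient of $\xi$ lies in $[0,2m]$, so $\tilde s$ is bounded. Within a class, $t$ and $t'$ belong to the same convex set. Hence $\langle\xi,t-t'\rangle\ge0$ and $\langle\xi',t'-t\rangle\ge0$, and (6) still holds with $\tilde s,\tilde s'$ in place of $s,s'$.

The coordinate $\tilde s_l=m\xi_l$ is constant on the class. We may therefore delete coordinate $l$ from $t$ and $\tilde s$ without changing the inner product in (6). The packing bound with $j=k-1$ shows that each class has $O(\eta^{-(k-1)/2})$ members. ∎

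## F The Upper Bounds in Theorem 3.3

### F.1 Proof of Proposition 4.5

The symbols $\gtrsim$ and $\lesssim$ hide factors $C\log^C(e/(\varepsilon M))$, with $C$ depending on $d$ and $m$. Assume that $\mathcal F(\varepsilon,M)$ is nonempty. For each $f$ in it, fix a witnessing partial coupling $\pi_f$ of mass $M$, and put $E_f=\{u:f(\Sigma u)\ge\varepsilon/2\}$.

There are only finitely many sets $E_f$. By the minimax theorem, it suffices to take an arbitrary finitely valued random function $F\in\mathcal F(\varepsilon,M)$ and prove

$$\tau:=\max_\pi\mathbb E\,\pi(E_F)\ \gtrsim\ M\max(B_1,B_2,B_3).$$

Note that $\tau>0$.

**Step 1: pruning.** Linear programming duality gives functions $\lambda_a\ge0$ with

$$\mathbb P(u\in E_F)\le\sum_a\lambda_a(u_a)\ \text{ for all tuples }u,\qquad\sum_a\int\lambda_a\,d\mu_a=\tau.$$

Delete the atoms with $\lambda_a>4\tau/M$. Their total mass, over all $a$, is at most $M/4$.

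Put $t_0=\varepsilon/(4m)$, and partition the unit ball into $N=O(\varepsilon^{-d})$ cells of diameter at most $t_0$. In each measure, delete the cells whose remaining mass is below $q_0=M/(4mN)$. This removes at most another $M/4$ in total.

Let $\nu_a$ be what remains of $\mu_a$, and call a tuple *surviving* if all its atoms remain. Every $\pi_f$ gives mass at least $M/2$ to surviving tuples. Moreover,

$$\mathbb P(u\in E_F)\le4m\tau/M\qquad\text{for every surviving }u.\tag{7}$$

**Step 2: choosing a scale.** Consider a pair $(f,u)$, where $u$ is a surviving tuple in the support of $\pi_f$. Choose $w$ as in (4) at the point $\Sigma u$, and put

$$H_a(t)=\{v\in\operatorname{supp}\nu_a:\ \langle w,v-u_a\rangle\ge-t\}.$$

By (4), $\prod_aH_a(2t_0)\subseteq E_f$. Also $\nu_a(H_a(t_0))\ge q_0$, since this set contains all remaining atoms in the cell of $u_a$.

Let $R=\lceil\log_2(1/q_0)\rceil+1$ and $\eta=t_0/R$. The mass of $H_a(t)$ cannot more than double at each of the $R$ steps of length $\eta$ from $t_0$ to $2t_0$. So there is $t_a\in[t_0,2t_0-\eta]$ for which the sets $H_a=H_a(t_a)$ and $H_a^+=H_a(t_a+\eta)$ satisfy $\nu_a(H_a^+)\le2\nu_a(H_a)$.

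Let $n_a\in\{1,2,4,\dots,2^{R-1}\}$ be determined by

$$1/2<n_a\,\nu_a(H_a)\le1.$$

Call $(n_1,\dots,n_m)$ the *type* of $(f,u)$. There are at most $R^m$ types. Fix one whose tuples have expected $\pi_F$-mass at least $M/(2R^m)$.

Let $b$ maximise $n_a$, and put $n=n_b$. Let $T_f$ be the set of atoms $u_b$ that occur in pairs $(f,u)$ of the fixed type. The $b$-th marginal of $\pi_f$ is at most $\mu_b$, and $\pi_f$ has mass $M$. Therefore

$$\mathbb E\,\nu_b(T_F)\gtrsim M,\qquad\mathbb P(T_F\ne\emptyset)\gtrsim1.\tag{8}$$

**Step 3: the product coupling.** The measure $\bigotimes_a\nu_a$ is a partial coupling, because each factor has mass at most $1$. For each $u_b\in T_f$, the set $E_f$ contains a product $\{u_b\}\times\prod_{a\ne b}H_a$ in which every $H_a$ has mass at least $1/(2n)$. By (8),

$$\tau/M\ \gtrsim\ n^{-(m-1)}.\tag{9}$$

**Step 4: sampling.** Take independent Poisson processes with intensities $n_a\nu_a$, independent of $F$. Let $V_a$ be the set of occupied locations of the $a$-th process, and let $\Gamma$ be the set of $\eta$-exposed tuples of $V_1,\dots,V_m$. Since $\mathbb E|V_a|\le n$, Lemma 4.4 gives

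$$\mathbb E|\Gamma|\ \lesssim\ \min\{\varepsilon^{-k/2},\ n\,\varepsilon^{-(k-1)/2}\}.\tag{10}$$

Fix a pair $(f,u)$ of the chosen type. Consider the event that, for every $a$, the $a$-th process has exactly one point in $H_a^+$, and that this point lies in $H_a$. Its probability is

$$\prod_an_a\nu_a(H_a)\,e^{-n_a\nu_a(H_a^+)}\ \ge\ (2e^2)^{-m}.$$

On this event the $m$ points form a tuple in $E_f$. The vector $w$ exposes this tuple with margin $\eta$, since all other points of the $a$-th process lie outside $H_a^+$.

If we also require the $b$-th point to be $u_b$ itself, the probability is at least $(2e^2)^{-m}\,n\,\nu_b(\{u_b\})$. Different atoms $u_b\in T_f$ give different tuples. Hence, for every $f$,

$$\mathbb E|\Gamma\cap E_f|\ \ge\ (2e^2)^{-m}\max\big\{\mathbf 1\{T_f\ne\emptyset\},\ n\,\nu_b(T_f)\big\}.$$

Now average over $F$. All tuples in $\Gamma$ are surviving, and $\Gamma$ is independent of $F$. So (7) and (8) give

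$$\frac{4m\tau}{M}\,\mathbb E|\Gamma|\ \ge\ \mathbb E|\Gamma\cap E_F|\ \gtrsim\ \max(1,nM).$$

With (10), this yields

$$\tau/M\gtrsim B_1,\qquad\tau/M\gtrsim B_2,\qquad\tau/M\gtrsim nM\varepsilon^{k/2}.$$

Raise the last inequality to the power $m-1$ and multiply by (9). The factors of $n$ cancel, and we obtain $\tau/M\gtrsim B_3$. ∎

### F.2 From couplings to representations

Suppose that $\theta\ge1$ satisfies

$$\max(B_1,B_2,B_3)\ge(\varepsilon M)^{\theta-1}\qquad\text{for all }\varepsilon,M\in(0,1].\tag{11}$$

We show that $\theta(K,m)\le\theta$. Constants here depend on $K$, $m$ and $\theta$.

Fix a nonempty $S\subseteq[m]$. For $a\in S$, let $\mu_a$ be the law of $(\alpha_a/\alpha_S)\rho_{X,a}$ in group $a$. For $a\notin S$, let $\mu_a$ be a point mass $\gamma$ at the origin. Let $W_S(f)$ be the maximum of $\int f(\Sigma u)\,d\pi$ over partial couplings of these measures.

Each such partial coupling $\pi$ defines a representation. Give the symbols $(S,(x_a)_{a\in S})$ the weights prescribed by $\pi$, dividing proportionally among features with equal posteriors. Send all unused mass to one blank symbol. The groups in $S$ then have identical output laws, and the other groups always output the blank. If $S\ne[m]$, the mass of $\pi$ is at most $\gamma$. So the representation is $\gamma$-fair, and for $f\ge0$,

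$$\mathbb Ef(p_Z)\ \ge\ \alpha_S\int f(\Sigma u)\,d\pi.\tag{12}$$

Apply Proposition 4.5 for every $S$ and every $(\varepsilon,M)=(2^{-i},2^{-j})$ with $i,j\ge0$. Let $Z$ be the mixture of the resulting representations, with weights proportional to $(i+1)^{-2}(j+1)^{-2}$. It is $\gamma$-fair.

Now take $h\in\mathcal H$ with $G_h^*(\gamma)>0$. Let $f$ be as in (1), and put $g=G_h^*(\gamma)/\sqrt K\le1$. In a $\gamma$-fair tuple representation, the symbols with a given proper subset $S$ have total weight at most $\gamma$. So the symbols with any given $S$ induce a partial coupling of the measures above. Lemma 4.1 therefore gives

$$g\le\sum_S\alpha_SW_S(f).$$

Choose $S$ with $\alpha_SW\ge2^{-m}g$, where $W=W_S(f)\le1$. For a partial coupling $\pi$ attaining $W$,

$$W/2\le\int_{W/2}^1\pi\{f(\Sigma u)\ge t\}\,dt.$$

Hence some $t$ has $t\,\pi\{f(\Sigma u)\ge t\}\ge W/(2\ln(2/W))$. Round both factors down to powers of two. This gives $\varepsilon=2^{-i}$ and $M=2^{-j}$ with

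$$f\in\mathcal F(\varepsilon,M),\qquad\varepsilon M\ge\frac{W}{8\ln(2/W)}.$$

In particular, $i+j=O(\log(e/g))$. By Proposition 4.5, (11) and (12), this one component of the mixture ensures

$$\mathbb Ef(p_Z)\ \ge\ \frac{\alpha_S\,(\varepsilon M)^\theta}{C\log^C(e/g)}\ \ge\ \frac{g^\theta}{C'\log^{C'}(e/g)},$$

where we used $\alpha_SW^\theta\ge(\alpha_SW)^\theta$. Every exponent larger than $\theta$ absorbs the logarithm, so $\theta(K,m)\le\theta$.

### F.3 The exponents

It remains to check (11). Recall that $k=K-2$ and $\kappa=k(1-1/m)$.

If $k\ge2$, then $1-1/m\le\kappa/2$, and so

$$B_3=M^{1-1/m}\varepsilon^{\kappa/2}\ge(\varepsilon M)^{\kappa/2}.$$

Thus $\theta(K,m)\le1+\kappa/2$ for $K\ge4$. When $m$ divides $k$, the number $\kappa$ is an integer, and this matches the lower bound.

If $m>k$, then $\lfloor\kappa\rfloor=k-1$ and $\lceil\kappa\rceil=k$. For $k\ge3$ we have $B_1\ge(\varepsilon M)^{(k-1)/2}$. For $k\in\{1,2\}$ we have

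$$\max(B_1,B_2)\ \ge\ B_1^{k/3}B_2^{1-k/3}=(\varepsilon M)^{k/3}.$$

In each case the upper bound equals the lower bound from Section C.2. This completes the proof of Theorem 3.3. ∎
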